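# Newton's method under uniform continuity conditions: finer majorizing sequences and exact thresholds for a single oscillation bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Newton's method in Banach spaces, under a modulus of continuity and a center modulus for the Fréchet derivative. It contains the convergence statement and error bounds of Argyros and Khattri, and it applies in cases where their majorizing sequence breaks down. We then assume only that the normalized derivative varies by at most $\varepsilon$ over distances at most $\delta$, and that the first step has length at most $\eta$. For $1/3<\varepsilon\le0.487$, Newton's method converges for all such operators defined on a whole Banach space if and only if
$$\delta\ge\big(1+q+\varepsilon q^2\max\{1,\varepsilon^2+q\}\big)\eta,\qquad q=\frac{\varepsilon}{1-\varepsilon}.$$
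For $\delta=2\eta$ the best constant is $\varepsilon=0.4301\ldots$, where the earlier majorizing sequence gives $1/3$. For every $\varepsilon<1/2$ the condition $\delta\ge 8\eta/3$ is sufficient. Necessity is proved by smooth examples in dimension eight.

*Keywords:* Newton's method, Banach space, semilocal convergence, uniform continuity, majorizing sequence.

## 1. Introduction

Let $X,Y$ be real Banach spaces, and let $U(x_0,R)$ be the open ball in $X$ with center $x_0$ and radius $R\in(0,\infty]$. We seek a solution $x^\star$ of
$$F(x)=0,\tag{1.1}$$
where $F\colon U(x_0,R)\to Y$ is Fréchet differentiable, by Newton's method (**NM**):
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0).\tag{1.2}$$
Throughout, $\eta>0$ and
$$F'(x_0)^{-1}\in L(Y,X),\qquad \|F'(x_0)^{-1}F(x_0)\|\le\eta.\tag{1.3}$$
The usual uniform continuity conditions are
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|),\tag{1.4}$$
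$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le w_0(\|x-x_0\|)\tag{1.5}$$
for $x,y\in U(x_0,R)$. Here $w_0,w\colon[0,\infty)\to[0,\infty)$ are non-decreasing and vanish at $0$. We do not need them to be continuous.

Kantorovich's theorem [11] treats linear $w$. Hölder and general moduli were studied in [1, 7, 9, 12], and conditions involving only the center function in [2, 6, 8, 10]. Argyros and Khattri [5] combine $w_0$ and $w$ in the sequence
$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{1}{1-w_0(t_{n+1})}\int_0^{t_{n+1}-t_n}w(s)\,ds.\tag{1.6}$$
The hypotheses of their main result [5, Theorem 3.1] serve to make $\{t_n\}$ well defined and increasing to a limit $t^\star<R$. Convergence of (**NM**) follows, with $\|x_n-x^\star\|\le t^\star-t_n$. They also use the variant $\{\bar t_n\}$, in which $w_0$ replaces $w$ in the formula for $t_2$. Convergence criteria for this variant in the Lipschitz case are given in [4]. The restricted domains of [3] aim at a smaller input $w$.

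The sequence (1.6) bounds $\|x_n-x_0\|$ by the sum of all earlier steps. We bound distances and steps separately, and Theorem 3.1 shows that this is never worse. We then ask what follows from one instance of the definition of uniform continuity:
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\varepsilon\quad\text{for }x,y\in U(x_0,R),\ \|x-y\|\le\delta.\tag{1.7}$$
For $1/3<\varepsilon<1/2$, the criteria based on [1] and on (1.6) require, respectively,
$$\eta\le(1-2\varepsilon)\,\delta\qquad\text{and}\qquad \eta\le\frac{1-2\varepsilon}{1-\varepsilon}\,\delta\tag{1.8}$$
(see Remark 3.3). Both bounds tend to $0$ as $\varepsilon\to1/2$. We show that $\eta\le3\delta/8$ suffices for every $\varepsilon<1/2$, provided $R\ge8\eta/3$.

For operators defined on the whole space we find the exact condition when $1/3<\varepsilon\le0.487$. We also find the critical value of $\varepsilon$ for every ratio $\delta/\eta$ in $[7/6,\,2.47]\cup[8/3,\infty)$. We know of no earlier necessary and sufficient criterion under (1.7). The other ratios are not settled here, and we do not claim that Theorem 3.1 is optimal for every pair $(w_0,w)$.

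Section 2 treats the scalar sequences and Section 3 the convergence theorems. Section 4 proves sharpness, and Section 5 gives applications.

## 2. Majorizing sequences for (NM)

Put
$$H(t)=\eta+\int_0^tw_0(s)\,ds,\qquad W(t)=\int_0^tw(s)\,ds.$$
Starting from $r_0=0$ and $d_0=\eta$, and writing $a_n=w_0(r_n)$, define
$$r_{n+1}=\min\Big\{r_n+d_n,\ \ H(r_n)+a_nd_n,\ \ H(H(r_n))+a_n^2d_n+W\big((1-a_n)d_n\big)\Big\},\tag{2.1}$$
$$d_{n+1}=\frac1{1-a_{n+1}}\int_0^{d_n}\min\{w(s),\,a_n+w_0(r_n+s)\}\,ds.\tag{2.2}$$
Our convergence condition is
$$a_n<1\ \text{ for all }n,\qquad \sum_{n\ge0}d_n<\infty.\tag{2.3}$$
Under (2.3), the number $r^\star=\sup_nr_n$ is finite.

The second entry in (2.2), and the idea of bounding $\|x_{n+1}-x_0\|$ directly through $w_0$, come from the center theory [2, 8]. The third entry in (2.1) is the one that produces the exact constants.

**Lemma 2.1.**

(a) *Suppose that $w_0(t_n)<1$ for all $n$ and that $\{t_n\}$ is bounded. Then (2.3) holds, $r_n\le t_n$ and $d_n\le t_{n+1}-t_n$. The same is true with $\{\bar t_n\}$ in place of $\{t_n\}$.*

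(b) *Suppose that $a_0,\dots,a_N<1$, and that for some $p\in(0,1)$ the number $s=r_N+d_N/(1-p)$ satisfies*
$$w_0(s)<1,\qquad W(d_N)\le p\,(1-w_0(s))\,d_N.$$
*Then (2.3) holds, and $r_n\le s$ for $n\ge N$.*

*Proof.* (a) Use induction. The first entry of (2.1) gives $r_{n+1}\le t_{n+1}$. The integrand in (2.2) is at most $w(s)$, and for $n=0$ it is also at most $w_0(s)$. This gives the bound on $d_{n+1}$.

(b) The function $W(t)/t$ is non-decreasing. Suppose that $n\ge N$ and $d_j\le p^{j-N}d_N$ for $N\le j\le n$. Then $r_{n+1}\le r_N+d_N+\dots+d_n\le s$. Hence $d_{n+1}\le W(d_n)/(1-w_0(s))\le p\,d_n$, and the induction continues. □

For $0<\varepsilon<1/2$ define
$$q=\frac{\varepsilon}{1-\varepsilon},\qquad e_2=0,\qquad e_{n+1}=\varepsilon^2e_n+\varepsilon q^n\quad(n\ge2),$$
$$\Lambda(\varepsilon)=1+q+\sup_ne_n,\qquad \Lambda_0(\varepsilon)=1+q+\varepsilon q^2\max\{1,\varepsilon^2+q\}.\tag{2.4}$$
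We shall often use the identity $\varepsilon(1+q)=q$. The function $\Lambda_0$ is continuous and strictly increasing, with $\Lambda_0(1/3)=19/12$ and $\Lambda_0(0.487)>2.47$.

**Lemma 2.2.** *For $0<\varepsilon<1/2$ we have $\Lambda_0\le\Lambda<8/3$ and $\Lambda<1.03\,\Lambda_0$. If $\varepsilon\le0.487$, then $\Lambda=\Lambda_0$.*

*Proof.* Since $e_3=\varepsilon q^2$ and $e_4=\varepsilon q^2(\varepsilon^2+q)$, we have $\Lambda_0=1+q+\max\{e_3,e_4\}\le\Lambda$. By induction, $e_n\le\varepsilon q^2/(1-\varepsilon^2)<2/3$. Hence $\Lambda<8/3$.

The differences $D_n=e_{n+1}-e_n$ satisfy $D_{n+1}=\varepsilon^2D_n-\varepsilon q^n(1-q)$. So $\Lambda=\Lambda_0$ as soon as
$$D_4=\varepsilon q^2\big[\varepsilon^2(\varepsilon^2+q-1)-q(1-q)\big]\le0.$$
This is clear if $\varepsilon^2+q\le1$. Where $\varepsilon^2+q>1$ we have $q>3/4$, and the bracket increases with $\varepsilon$. At $\varepsilon=0.487$ it is less than $0.045-0.048<0$.

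Finally, for $\varepsilon>0.487$ we have $\Lambda-\Lambda_0<\frac12(\frac43-1.186)<0.074$, while $\Lambda_0>2.47$. □

**Lemma 2.3.** *Let $w_0(t)=w(t)=\varepsilon\lceil t/\delta\rceil$.*

(a) *If $\varepsilon<1/2$ and $\Lambda(\varepsilon)\eta\le\delta$, then (2.3) holds, $d_n=q^n\eta$ and $r^\star=\Lambda(\varepsilon)\eta$.*

(b) *If $\varepsilon<1/3$ and $\delta=7\eta/6$, then (2.3) holds and $r^\star\le7\eta/3$.*

*Proof.* By scaling, take $\eta=1$. In both cases $r_1=1$ and $d_1=\varepsilon/(1-\varepsilon)$.

(a) On $[0,\Lambda]$ we have $H(t)=1+\varepsilon t$. This function has the fixed point $1+q$ and maps $[0,\Lambda]$ into itself. For $n=1$ the first two entries of (2.1) equal $1+q$ and the third is larger. So $r_2=1+q$ and $d_2=q^2$.

Suppose that $n\ge2$, $r_n=1+q+e_n$ and $d_n=q^n$. Then $a_n=\varepsilon$, and the three entries of (2.1) exceed $1+q$ by
$$e_n+q^n,\qquad \varepsilon e_n+\varepsilon q^n,\qquad \varepsilon^2e_n+\varepsilon q^n.$$
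Thus $r_{n+1}=1+q+e_{n+1}\le\delta$, and (2.2) gives $d_{n+1}=q^{n+1}$.

(b) Suppose that $n\ge1$, $r_n\le7/3=2\delta$ and $d_n\le1/2$. Then $a_n\in\{\varepsilon,2\varepsilon\}$, so $a_n^2+\varepsilon(1-a_n)\le5/9$. Also $H(7/3)\le13/6$ and $H(13/6)\le37/18$. The third entry of (2.1) gives
$$r_{n+1}\le\frac{37}{18}+\frac59\cdot\frac12=\frac73.$$
Hence $d_{n+1}\le\varepsilon d_n/(1-2\varepsilon)$, and this ratio is less than $1$. □

## 3. Semilocal convergence analysis of (NM)

**Theorem 3.1.** *Assume (1.3)–(1.5), (2.3) and $r^\star<R$. Then (**NM**) is well defined and converges to a solution $x^\star$ of (1.1), and*
$$\|x_n-x_0\|\le r_n,\qquad\|x_{n+1}-x_n\|\le d_n,\qquad\|x_n-x^\star\|\le\sum_{j\ge n}d_j.\tag{3.1}$$
*If $w_0(r^\star)<1$, then also*
$$\|x_n-x^\star\|\le\frac{(1-a_n)\,d_n}{1-w_0(r^\star)}.\tag{3.2}$$
*A solution $y\in U(x_0,R)$ of (1.1) equals $x^\star$ whenever*
$$\int_0^1w_0\big((1-\theta)r^\star+\theta\|y-x_0\|\big)\,d\theta<1.\tag{3.3}$$

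*Proof.* Translate so that $x_0=0$, and replace $F$ by $F'(x_0)^{-1}F$. Put $G(x)=x-F(x)$. Then $\|G(0)\|\le\eta$ and $\|G'(x)\|\le w_0(\|x\|)$. For $x,y\in U(0,R)$,
$$\|G(x)\|\le H(\|x\|),\tag{3.4}$$
and the remainder $\mathcal R(x,y)=G(y)-G(x)-G'(x)(y-x)$ satisfies
$$\|\mathcal R(x,y)\|\le\int_0^{\|y-x\|}\min\{w(s),\,w_0(\|x\|)+w_0(\|x\|+s)\}\,ds.\tag{3.5}$$
Both estimates follow from the mean value inequality on fine partitions of a segment, because the integrands are monotone. With $s_n=x_{n+1}-x_n$, formula (1.2) reads
$$x_{n+1}=G(x_n)+G'(x_n)s_n.\tag{3.6}$$

We prove by induction that
$$\|x_n\|\le r_n,\qquad\|F(x_n)\|\le(1-a_n)d_n.\tag{3.7}$$
This holds for $n=0$. Assume it for $n$. Since $\|G'(x_n)\|\le a_n<1$, the Banach lemma shows that $F'(x_n)$ is invertible and $\|s_n\|\le d_n$. So $\|x_{n+1}\|$ is at most the first entry of (2.1). By (3.4) and (3.6), it is also at most the second.

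Suppose that the minimum in (2.1) is the third entry, and put $z=G(x_n)$. Either $H(r_n)\le r_n$, or $H(r_n)\le H(H(r_n))\le r_{n+1}$. In both cases $\|z\|\le H(r_n)<R$, so $G(z)$ is defined. We have $z-x_n=-F(x_n)$ and $x_{n+1}-z=G'(x_n)s_n$. Splitting $s_n$ at $z$ in (3.6) gives
$$x_{n+1}=G(z)-\mathcal R(x_n,z)+G'(x_n)^2s_n.$$
By (3.4), (3.5) and (3.7),
$$\|x_{n+1}\|\le H(H(r_n))+W\big((1-a_n)d_n\big)+a_n^2d_n=r_{n+1}.$$

Thus $\|x_{n+1}\|\le r_{n+1}<R$ in every case. Moreover $F(x_{n+1})=-\mathcal R(x_n,x_{n+1})$, so (3.5) and (2.2) complete the induction.

By (2.3), $\{x_n\}$ is a Cauchy sequence. Its limit $x^\star$ satisfies $\|x^\star\|\le r^\star<R$, and $F(x^\star)=0$ by (3.7). This proves (3.1). Estimate (3.2) follows from
$$\|x_n-x^\star\|\le\|F(x_n)\|+\|G(x_n)-G(x^\star)\|\le(1-a_n)d_n+w_0(r^\star)\|x_n-x^\star\|.$$
Finally, if $F(y)=0$, then $\|y-x^\star\|=\|G(y)-G(x^\star)\|$. This is at most $\|y-x^\star\|$ times the integral in (3.3). □

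By Lemma 2.1(a), Theorem 3.1 applies whenever $\{t_n\}$ or $\{\bar t_n\}$ is well defined and has a limit below $R$. Its radius and error bounds are then at least as good as those of [5].

**Theorem 3.2.** *Assume (1.3) and (1.7). Then (**NM**) is well defined and converges to a solution $x^\star$ of (1.1) under each of the following conditions:*

(a) $\varepsilon<1/2$, $\ \delta\ge\Lambda(\varepsilon)\eta\ $ *and* $\ R>\Lambda(\varepsilon)\eta$;

(b) $\varepsilon<1/3$, $\ \delta\ge7\eta/6\ $ *and* $\ R>7\eta/3$;

(c) $\varepsilon\le0.3138$, $\ \delta\ge\eta\ $ *and* $\ R>2\eta$.

*In case* (a) *we have $\|x_n-x_0\|\le\Lambda(\varepsilon)\eta$ and $\|x_n-x^\star\|\le q^n\eta$ for $n\ge1$, and no other solution lies within distance $\delta$ of $x_0$.*

*Proof.* Subdividing segments shows that (1.7) implies (1.4) and (1.5) with $w_0(t)=w(t)=\varepsilon\lceil t/\delta\rceil$. So (a) and the last assertions follow from Lemma 2.3(a) and Theorem 3.1. For (b), decrease $\delta$ to $7\eta/6$ and use Lemma 2.3(b).

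For (c), take $\varepsilon=0.3138$ and $\delta=\eta$, and put $k=\varepsilon/(1-\varepsilon)$. Since $\|x_1-x_0\|\le\delta$,
$$\|F'(x_1)^{-1}F'(x_0)\|\le\frac1{1-\varepsilon},\qquad\|F'(x_0)^{-1}F(x_1)\|\le\varepsilon\eta.$$
Hence (1.3) and (1.7) hold with starting point $x_1$, and with $(k\eta,k,\eta,R-\eta)$ in place of $(\eta,\varepsilon,\delta,R)$. Now $k<0.4574$ and $\Lambda(k)=\Lambda_0(k)<2.185$, so $k\Lambda(k)<1$. Part (a) applies at $x_1$. □

**Remark 3.3.** Let $1/3<\varepsilon<1/2$, and use the bounds $w_0(t)=w(t)=\varepsilon\lceil t/\delta\rceil$ supplied by (1.7).

The increments of (1.6) are $q^n\eta$ as long as $t_n\le\delta$. Once $t_n>\delta$, the sequence either breaks down or its increments grow by a factor of at least $\varepsilon/(1-2\varepsilon)>1$. So it converges exactly when $\eta/(1-q)\le\delta$. This is the second condition in (1.8).

The criterion of [1] requires a zero of $\eta-r+\int_0^r\bar w$, where $\bar w(r)=\sup\{w(u)+w(v):u+v=r\}$. Here $\bar w=w+\varepsilon$ on $(0,\infty)$, and a zero exists exactly under the first condition in (1.8).

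Theorem 3.2(a) therefore enlarges the admissible range of $\eta$ by a factor that tends to infinity as $\varepsilon\to1/2$.

## 4. Sharpness of the convergence conditions

Call an operator *smooth* if it is defined on a whole finite-dimensional normed space, is of class $C^\infty$, and has a globally Lipschitz derivative. In particular, its derivative is uniformly continuous.

**Theorem 4.1.** *Let $\eta,\delta>0$. In each of the following cases there is a smooth operator that satisfies (1.3) and (1.7) on the whole space and has the stated property.*

(a) *If $0<\varepsilon<1/2$ and $0<R_1<\Lambda_0(\varepsilon)\eta$: the dimension is four, and $\max\{\|x_3-x_0\|,\|x_4-x_0\|\}>R_1$.*

(b) *If $1/3<\varepsilon<1/2$ and $\delta<\Lambda_0(\varepsilon)\eta$: the dimension is eight, and $\|x_n\|\to\infty$.*

(c) *If $\varepsilon>1/2$: the dimension is one, and $|x_n|\to\infty$.*

Replacing $F(x)$ by $\eta F(x/\eta)$ reduces the proof to $\eta=1$. The first lemma turns a linear recurrence into a Newton sequence, by the standard device of a logarithmic cutoff.

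**Lemma 4.2.** *Let $E$ be a finite-dimensional normed space, let $b\in E$ with $\|b\|\le1$, and let $0<k<1$. Let $J$ be $\{0,1,2,3\}$ or $\{0,1,2,\dots\}$. Let $M$ and $A_n$ $(n\in J)$ be linear operators on $E$, with $A_0=0$ and each $I-kA_n$ invertible. Define*
$$x_0=0,\qquad x_{n+1}=b+kMx_n+kA_n(x_{n+1}-x_n)\quad(n\in J).\tag{4.1}$$
*Assume the following for indices in $J$.*

(i) *The points $x_n$ are distinct, and for each $C$ only finitely many pairs $m<n$ satisfy $\|x_n-x_m\|\le C$.*

(ii) *$\|A_n-M\|\le1$ for all $n$, and $\|A_n-A_m\|\le1$ whenever $\|x_n-x_m\|\le\delta$.*

*Then for every $\varepsilon>k$ there is a smooth $F\colon E\to E$ that satisfies (1.3) with $\eta=1$ and (1.7), and whose Newton step sends $x_n$ to $x_{n+1}$ for each $n\in J$.*

*Proof.* By (i), we can choose $t>0$ with $k+2t\le\varepsilon$ such that the closed balls of radius $t$ about the $x_n$ are disjoint, and $\|x_n-x_m\|>\delta$ implies $\|x_n-x_m\|>\delta+2t$.

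Let $g\colon\mathbb R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. With a Euclidean norm $|\cdot|$, put $\chi(x)=g(K^{-1}\log|x|)$ and $\chi(0)=1$. For large $K$, the function $\chi$ is supported in $U(0,t)$ and $\|\chi'(x)\|\,\|x\|\le t$. Define
$$G(x)=b+kMx+k\sum_{n\in J}\chi(x-x_n)(A_n-M)(x-x_n),\qquad F(x)=x-G(x).$$
The summands have disjoint supports and uniformly bounded second derivatives, so $F$ is smooth. Also $G(x_n)=b+kMx_n$ and $G'(x_n)=kA_n$. Hence $F'(0)=I$ and $F(0)=-b$, and (3.6) is exactly (4.1).

On $U(x_n,t)$, the operator $G'(x)$ lies within $t$ of $k\operatorname{conv}\{M,A_n\}$. Outside these balls it equals $kM$. If $\|x-y\|\le\delta$, with $x\in U(x_n,t)$ and $y\in U(x_m,t)$, then $\|x_n-x_m\|\le\delta$. So (ii) gives $\|G'(x)-G'(y)\|\le k+2t\le\varepsilon$ whenever $\|x-y\|\le\delta$. □

In the rest of this section, for $k<1/2$, we write $q=k/(1-k)$ and
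$$\ell_3=1+q+kq^2,\qquad \ell_4=1+q+kq^2(k^2+q).$$
Thus $\Lambda_0(k)=\max\{\ell_3,\ell_4\}$.

**Lemma 4.3.** *There are a norm on $\mathbb R^4$, a unit vector $b$ and operators $M,A_1,A_2,A_3$ with the following properties. Any two of $0,M,A_1,A_2,A_3$ differ by an operator of norm at most $1$. For $0<k<1/2$, the points $x_0,\dots,x_3$ given by (4.1) are distinct, $\|x_3\|\ge\ell_3$ and $\|x_4\|\ge\ell_4$.*

*Proof.* Let $\sigma,\tau,\lambda,\mu$ be the coordinate functionals, and put $\rho=\tau-\sigma$ and $\pi=(\mu+\tau)/2$. Define $\|x\|=\max|\varphi(x)|$, where $\varphi$ runs over the nine functionals in the first column below. Each of them has dual norm at most $1$, and $b=(1,1,1,1)$ has norm $1$.

The first four rows of the table define the operators. The other five rows follow by subtraction.

| $\varphi$ | $\varphi M$ | $\varphi A_1$ | $\varphi A_2$ | $\varphi A_3$ | entries lie in |
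|---|---|---|---|---|---|
| $\sigma$ | $\sigma$ | $\sigma$ | $\tau$ | $\tau-\pi$ | $\tau-S$ |
| $\tau$ | $\sigma$ | $0$ | $\tau$ | $0$ | $\tau-S$ |
| $\lambda$ | $\tau$ | $\rho$ | $\tau$ | $\pi$ | $S$ |
| $\mu$ | $\lambda$ | $\rho$ | $0$ | $\mu$ | $S'$ |
| $\rho$ | $0$ | $-\sigma$ | $0$ | $\pi-\tau$ | $S-\tau$ |
| $\lambda-\tau$ | $\rho$ | $\rho$ | $0$ | $\pi$ | $S$ |
| $\lambda-\rho$ | $\tau$ | $\tau$ | $\tau$ | $\tau$ | $S$ |
| $\mu-\lambda$ | $\lambda-\tau$ | $0$ | $-\tau$ | $\pi-\tau$ | $S-\tau$ |
| $\mu-\rho$ | $\lambda$ | $\tau$ | $0$ | $\pi$ | $S$ |

Here $S=\{0,\tau,\lambda,\rho,\pi\}$ and $S'=\{0,\lambda,\rho,\mu\}$. Both sets have diameter at most $1$ in the dual norm. Indeed, up to sign, every nonzero difference not involving $\pi$ is one of the nine functionals, while
$$\pi=\tfrac12(\mu+\tau),\qquad\pi-\tau=\tfrac12(\mu-\tau),$$
$$\pi-\lambda=\tfrac12\big((\mu-\lambda)-(\lambda-\tau)\big),\qquad\pi-\rho=\tfrac12\big((\mu-\rho)+\sigma\big).$$
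Each set in the last column therefore has diameter at most $1$, and each contains $0$. This proves the assertion about norms. It also shows that $I-kA_n$ is invertible.

Put $s_n=x_{n+1}-x_n$. Then $s_0=b$, and (4.1) gives
$$s_n=k(M-A_{n-1})s_{n-1}+kA_ns_n.$$
Reading the table and using $k(1+q)=q$, we obtain
$$\begin{aligned}
\sigma(s_1)&=k+k\sigma(s_1), &&\text{so }\sigma(s_1)=q,\\
\tau(s_2)&=k\sigma(s_1)+k\tau(s_2), &&\text{so }\tau(s_2)=q^2,\\
\lambda(s_2)&=k\sigma(s_1)+k\tau(s_2), &&\text{so }\lambda(s_2)=q^2,\\
\mu(s_3)&=k\lambda(s_2)+k\mu(s_3), &&\text{so }\mu(s_3)=q^3.
\end{aligned}$$
In particular $\sigma(x_2)=1+q$. Now (4.1) yields
$$\begin{aligned}
\sigma(x_3)=\tau(x_3)&=1+k\sigma(x_2)+k\tau(s_2)=\ell_3,\\
\lambda(x_3)&=1+k\tau(x_2)+k\tau(s_2)=1+k\ell_3=1+q+k^2q^2,\\
\mu(x_4)&=1+k\lambda(x_3)+k\mu(s_3)=\ell_4.
\end{aligned}$$
The values of $\sigma$ at $x_0,\dots,x_3$ are strictly increasing, so these points are distinct. □

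*Proof of Theorem 4.1.* We consider the three cases in turn.

**Part (a).** Choose $k<\varepsilon$ with $\Lambda_0(k)>R_1$. Apply Lemma 4.2, with $J=\{0,1,2,3\}$, to the data of Lemma 4.3.

**Part (b).** Choose $k\in(1/3,\varepsilon)$ with $\Lambda_0(k)>\delta$. Let $N=3$ if $k^2+q\le1$, and $N=4$ otherwise. Then $\ell_N=\Lambda_0(k)$. We use a product $E_1\times E_2$ with the maximum norm and block diagonal operators. The first factor carries $x_N$ beyond distance $\delta$ from $x_0$, and the second keeps all later iterates there.

On $E_1=\mathbb R^4$ take the data of Lemma 4.3 for $n<N$, and put $A_n=M$ for $n\ge N$. Then $\|x_N\|\ge\ell_N>\delta$.

On $E_2=\mathbb R^4$ use coordinates $(t;\alpha,\beta,\gamma)$, and put $\theta=\alpha-\beta$. Take the norm
$$|t|+\max\{|\alpha|,|\beta|,|\gamma|,|\theta|\},$$
the vector $b=(1;0,0,0)$, and the operators
$$\begin{aligned}
Mx&=(0;\,t+\alpha,\,t,\,t+\gamma),\\
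Px&=(0;\,t+\alpha,\,t+\beta,\,t+\gamma),\\
Qx&=(0;\,t+\alpha+\theta,\,t,\,t+\gamma-\theta).
\end{aligned}$$
Let $A_n=P$ for $1\le n<N$ and $A_n=Q$ for $n\ge N$. Clearly $\|M\|,\|P\|\le1$. The differences
$$(P-M)x=(0;0,\beta,0),\quad (Q-M)x=(0;\theta,0,-\theta),\quad(Q-P)x=(0;\theta,-\beta,-\theta)$$
also have norm at most $\|x\|$. For the last one, note that $\theta+\beta=\alpha$. The eigenvalues of $Q$ are $0,0,1,2$, so $I-kQ$ is invertible.

We now follow the $E_2$ components of the iterates. The point $\hat x=(1;q,k,q)$ solves $\hat x=b+kM\hat x$. By (4.1), the errors $z_n=x_n-\hat x$ satisfy
$$(I-kA_n)z_{n+1}=k(M-A_n)z_n,\qquad z_1=-(0;q,k,q).\tag{4.2}$$
Hence $z_n=(0;0,(-1)^nkq^{n-1},0)$ for $2\le n\le N$.

Put $v=(0;1,0,-1)$ and $\kappa=k/(1-2k)$. Then $\kappa>1$, $Qv=2v$ and $\theta(v)=1$. For $n\ge N$, (4.2) gives $z_{n+1}=-\kappa\,\theta(z_n)v$. Therefore
$$z_n=\pm\kappa^{n-N}kq^{N-1}v\qquad(n>N).$$
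The $\alpha$ and $\gamma$ coordinates of $v$ have opposite signs, so for either sign
$$\|x_n\|\ge1+q+\kappa^{n-N}kq^{N-1}\qquad(n>N).\tag{4.3}$$
The right side is at least $\ell_N$. For $N=3$ this follows from $\kappa>1$. For $N=4$ we have $q>3/4$, hence $k>3/7$ and $\kappa>3$, and so $\kappa q>k^2+q$.

Thus $\|x_n-x_0\|>\delta$ for every $n\ge N$. The only pairs among $M,A_0,A_1,\dots$ that can differ by more than $1$ are $(A_0,A_n)$ with $n\ge N$. So condition (ii) of Lemma 4.2 holds.

Condition (i) holds already in $E_2$. The point $x_0$ is the only iterate with $t=0$. The $\beta$ coordinates of $z_1,\dots,z_N$ are distinct and nonzero. The later $z_n$ are multiples of $v$ whose size grows geometrically. Lemma 4.2 and (4.3) prove (b).

**Part (c).** Take $E=\mathbb R$, $\ 1/2<k<\min\{\varepsilon,1\}$, $\ b=1$, $\ M=1-1/(2k)$, and $A_n=1$ for $n\ge1$. Condition (ii) holds because all these operators lie in $[0,1]$. With $\hat x=1/(1-kM)$, the recurrence in (4.2) gives
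$$x_n-\hat x=-\Big(k-\frac12\Big)\Big(\frac{-1}{2(1-k)}\Big)^{n-1}\hat x\qquad(n\ge1).$$
These errors grow geometrically. For each $n\ge1$, at most one value of $k$ gives $x_n=0$. Choose $k$ outside this countable set. Then (i) holds, and Lemma 4.2 applies. □

For $\xi>0$, let $c(\xi)$ be the supremum of those $\varepsilon$ for which (**NM**) converges for every operator, between any Banach spaces, that satisfies (1.3) and (1.7) with $R=\infty$ and $\delta=\xi\eta$.

**Corollary 4.4.** *Let $1/3<\varepsilon\le0.487$ and $R=\infty$. Then (**NM**) converges for all operators satisfying (1.3) and (1.7) if and only if $\delta\ge\Lambda_0(\varepsilon)\eta$. Moreover,*
$$c(\xi)=\begin{cases}1/3,&7/6\le\xi\le19/12,\\ \Lambda_0^{-1}(\xi),&19/12\le\xi\le2.47,\\ 1/2,&\xi\ge8/3.\end{cases}$$
*In particular, $c(2)=0.4301\ldots$ is the real root of $\varepsilon^2=(1-\varepsilon)^3$.*

*Proof.* Sufficiency and the lower bounds for $c$ follow from Theorem 3.2(a), (b) and Lemma 2.2. Necessity and the upper bounds follow from Theorem 4.1(b), (c).

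The equation $1+q+\varepsilon q^2=2$ is equivalent to $\varepsilon^2=(1-\varepsilon)^3$. At its root $\varepsilon^2+q<1$, so $\Lambda_0=2$ there. □

**Remark 4.5.** By Theorem 4.1(a), the radius $\Lambda(\varepsilon)\eta$ in Theorem 3.2(a) cannot be decreased for any $\varepsilon\le0.487$. For $0.487<\varepsilon<1/2$, the necessary and the sufficient bounds on $\delta/\eta$ differ by less than three percent. For $1\le\xi<7/6$ we have proved only $0.3138\le c(\xi)\le1/3$. The examples in Theorem 4.1(a), (b) use polyhedral norms, so they do not decide the thresholds in Hilbert spaces.

## 5. Applications

### 5.1. Application I: the Lipschitz case

Theorem 3.1 also extends the classical two-constant theory.

**Example 5.1.** Let $w_0(t)=t$, $w(t)=10t$, $\eta=0.36$ and $R\ge0.55$. Rounded to three decimals, the sequences are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
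| $\bar t_n$ | 0.360 | 0.461 | 0.556 | 0.658 | 0.811 | 1.424 |
| $r_n$ | 0.360 | 0.461 | 0.500 | 0.507 | 0.504 | 0.494 |
| $d_n$ | 0.101 | 0.091 | 0.084 | 0.071 | 0.051 | 0.025 |

Since $w_0(\bar t_6)>1$, the sequence $\{\bar t_n\}$ breaks down. So every criterion that works by proving its convergence fails, including those of [4, 5]. The Kantorovich condition fails because $10\eta>1/2$. The center condition $\eta\le3-2\sqrt2$ of [8] fails as well.

Lemma 2.1(b) applies with $N=6$ and $p=1/2$, because $s<0.55$ and $W(d_6)/d_6<0.13<p(1-s)$. By Theorem 3.1, (**NM**) converges.

### 5.2. Application II: an integral equation

**Example 5.2.** Let $X=Y=C[0,1]$ with the maximum norm, and consider
$$F(x)(s)=x(s)-y(s)-\int_0^1K(s,t)\,\phi(x(t))\,dt$$
on $U(0,2.5)$, with $x_0=0$. Here $\|y\|=1$, and the kernel $K\ge0$ is continuous with $\int_0^1K(s,t)\,dt=1$ for all $s$. Let $\phi$ be any $C^1$ function on $(-2.5,2.5)$ with
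$$\phi(0)=\phi'(0)=0,\qquad 0\le\phi'\le0.48.$$
Then $F'(0)=I$ and $\eta=1$, and (1.7) holds with $\varepsilon=0.48$ for every $\delta$. Since $\Lambda(0.48)<2.395$, Theorem 3.2(a) gives convergence, however rapidly $\phi'$ oscillates. All iterates satisfy $\|x_n\|<2.395$, and $\|x_n-x^\star\|\le(12/13)^n$ for $n\ge1$.

For comparison, take $\phi(u)=0.24\,(u-0.01\sin100u)$. Testing with constant functions shows that any admissible $w_0$ and $w$ are at least $0.48$ on $[0.032,\infty)$. Hence, if (1.6) is defined that far,
$$t_2-t_1\ge\tfrac{12}{13}(1-0.032)>0.89,\qquad t_3-t_2\ge\tfrac{12}{13}(0.89-0.032)>0.79.$$
So $t_3>2.68>R$, and the same holds for $\bar t_3$. No choice of $w_0$ and $w$ makes [5, Theorem 3.1] applicable on this ball.
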